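\documentclass[aps,pre,onecolumn,amsfonts,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Patchwork Sampling at Finite Step Size and in Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
K\"ursten and Behn showed that the stationary measure of a non-reversible Markov chain can be assembled from processes which are confined to non-overlapping patches and change their time direction at each attempted exit. Their result requires discrete time and an exact pair of mutually reversed chains, and they left continuous time open. We remove both requirements for elliptic stochastic differential equations on bounded Lipschitz patches. For the Euler-Maruyama scheme we prove a bound on the relative error which holds at finite simulation time, for all initial states, and with constants that do not depend on the probabilities of the patches. For additive noise the bias is of first order in the step size, even for patches with corners and discontinuous observables, and this order is optimal. As the step size vanishes, the truncated process converges to a diffusion on two copies of the patch glued along the boundary. The rescaled numbers of attempted transitions converge to boundary local times, which determine the weights exactly. Two examples illustrate the error bound. The appendix contains the required Sobolev estimates.
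\end{abstract}
\maketitle

\section{Introduction}

A single trajectory of an ergodic system gives little information about regions which it seldom enters, and it may take very long to find the balance between regions separated by a barrier. A common remedy is to simulate different parts of the state space separately. One then has to confine the dynamics without distorting its stationary distribution, and to find the weight of each part.

In patchwork sampling, introduced by K\"ursten and Behn \cite{KB}, a step which would leave the current patch is rejected and the simulation goes on with the time reversed dynamics. They prove that this truncated process samples the stationary measure conditioned on the patch, and that the weights follow from the numbers of rejected steps. Their proof concerns two Markov chains which are exact time reversals of each other. They name a rigorous extension to continuous time as an open problem. There is also a gap in discrete time, because the Euler-Maruyama chains of a stochastic differential equation (SDE) and of its time reversal are in general not reversals of each other, cf.\ Sec.~\ref{sec:rev}.

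We briefly review the results closest to ours.

Changing a direction variable upon rejection is a classical device in Monte Carlo methods \cite{Gu,DHN}. It is combined with forward and backward Langevin proposals and a Metropolis correction in \cite{Ma}. Weights are computed from wall collisions in \cite{VV}. Nonequilibrium umbrella sampling \cite{WBD} needs no time reversal, but has to learn the entrance distributions of the patches. Skew reflection \cite{Du} is another way to confine a non-reversible diffusion.

Fishman \emph{et al.} \cite{Fi} prove that a Gaussian random walk with rejection converges to reflected Brownian motion in smooth convex domains. Other approximations of reflected Brownian motion converge in rough domains \cite{BC}, and the Metropolis algorithm on Lipschitz domains is analyzed in \cite{DLM}. These results concern reversible chains. Leimkuhler, Sharma and Tretyakov \cite{LST} obtain first order accuracy for stationary averages in a domain and on its boundary. They use mirror reflection and assume a $C^4$ boundary, which is impossible where three patches meet.

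For umbrella sampling with overlapping windows the asymptotic variance is studied in \cite{DTVW}. Lee, Santana-Gijzen and Weare \cite{LSW} prove relative error bounds at finite sample size, using independent samples from reversible reflected diffusions in continuous time. They also control the dependence on the dimension, which we do not attempt.

In this paper we analyze the unmodified algorithm of \cite{KB} for elliptic SDEs without detailed balance, using one Euler-Maruyama trajectory per patch. For additive noise, Theorem~\ref{th:error} shows that with probability at least $1-8Ne^{-r}$ all $N$ weights have relative error at most $C(\Lambda h+\sqrt{\Lambda r/T})$. Here $h$ is the step size, $T$ is the time simulated on each patch, and $\Lambda$ is the depth of a tree connecting the patches. For multiplicative noise $h$ is replaced by a quantity which vanishes with $h$. Theorem~\ref{th:limit} solves the problem of continuous time for both kinds of noise.

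Section~\ref{sec:rev} measures how far the two Euler-Maruyama chains are from being reversals of each other. In Sec.~\ref{sec:trunc} we derive estimates for the truncated process which are uniform in $h$. Section~\ref{sec:error} contains the error bound and two examples, and Sec.~\ref{sec:limit} treats continuous time. Two analytic lemmas are proved in the appendix.

\section{Time Reversal\label{sec:rev}}

We consider the It\^o equation
\begin{align}
\dd x_t=b(x_t)\dd t+\sigma(x_t)\dd W_t,\qquad x_t\in\mathbb R^d,
\end{align}
with diffusion matrix $a=\sigma\sigma^{\mathsf T}$ and a positive solution $\rho$ of the stationary Fokker-Planck equation
\begin{align}
\nabla\cdot\big[b\rho-\tfrac12\nabla\cdot(a\rho)\big]=0.\label{eq:fp}
\end{align}
We assume that $a$, $b$ and $\nabla\ln\rho$ are smooth, that they and their derivatives up to order five are bounded in norm by $B\ge1$, and that $a\ge 1/B$. Equation~\eqref{eq:fp} is needed only on the patches, which will be bounded. Therefore any smooth elliptic SDE with a positive stationary density is covered, after its coefficients are modified away from the patches. The noise is called additive if $a$ is constant.

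Let $s=\pm1$ denote the time direction. The backward process has the same diffusion matrix as the forward process \cite{HP}, and the two drifts are
\begin{align}
b^+=b,\qquad b^-=-b+\rho^{-1}\nabla\cdot(a\rho).\label{eq:drifts}
\end{align}
As in \cite{KB}, we suppose that both can be evaluated. With $v=(b^+-b^-)/2$ the generators are
\begin{align}
\mathcal L^sf=\frac1{2\rho}\nabla\cdot(\rho a\nabla f)+s\,v\cdot\nabla f.\label{eq:gen}
\end{align}
Equation~\eqref{eq:fp} says that $\nabla\cdot(\rho v)=0$. Hence the formal adjoint satisfies $(\mathcal L^s)^\dagger(\rho f)=\rho\mathcal L^{-s}f$ on the patches.

We put $\delta=\sqrt h$. An Euler-Maruyama step in direction $s$ leads from $x$ to
\begin{align}
y=x+hb^s(x)+\delta\sigma(x)\eta,\label{eq:euler}
\end{align}
where $\eta$ is standard Gaussian. Let $p^s(x,y)$ be the density of $y$ and let $q^s(x,y)=\rho(x)p^s(x,y)$.

Exact time reversal would mean $\rho_h(x)p^+(x,y)=\rho_h(y)p^-(y,x)$ for some density $\rho_h$. For $d=1$ and additive noise, applying $\partial_x\partial_y$ to the logarithm of this relation gives $(b^+)'(x)=(b^-)'(y)$ for all $x,y$. Thus it fails for every drift which is not affine, even a gradient drift.

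To quantify the failure, let $\gamma(x,\xi)$ be the centered Gaussian density in $\xi$ with covariance $a(x)$. Put $G=\rho\gamma$ and $\bar\gamma(\xi)=\exp[-|\xi|^2/(4B)]$. With $y=x+\delta\xi$ we define
\begin{align}
\Psi^s(x,\xi,\delta)=\delta^d\big[q^{-s}(x,y)-q^s(y,x)\big]
=G\big(x,\xi-\delta b^{-s}(x)\big)-G\big(y,\xi+\delta b^s(y)\big).\label{eq:psi}
\end{align}

\begin{lemma}\label{lem:flux}
(a) We have $\Psi^s=\rho(x)[\delta K_*(x,\xi)+O(h\bar\gamma)]$, where $K_*$ does not depend on $s$, is odd in $\xi$, and satisfies $\int\xi K_*\dd\xi=0$.

(b) For additive noise $K_*=0$ and $\Psi^++\Psi^-=\rho(x)\,O(\delta^3\bar\gamma)$.

(c) If $f$ is smooth and bounded with bounded derivatives, and $x$ lies in a patch, then
\[
\int_{\mathbb R^d} q^s(y,x)f(y)\dd y=\rho(x)\big[f(x)+h\mathcal L^{-s}f(x)+O(h^2)\big].
\]
\end{lemma}

\emph{Proof.} For $|\delta|\le1$, the two terms on the right of Eq.~\eqref{eq:psi} and their first four derivatives in $\delta$ are $\rho(x)O(\bar\gamma)$. This remains true after multiplication by a fixed polynomial in $\xi$. Taylor expansion gives (a) with
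\[
\rho K_*=-(b^++b^-)\cdot\nabla_\xi G-\xi\cdot\nabla_xG .
\]
This expression is odd in $\xi$. Its first moment $(b^++b^-)\rho-\nabla\cdot(a\rho)$ vanishes by Eq.~\eqref{eq:drifts}.

For additive noise $b^++b^-=a\nabla\ln\rho$ and $\nabla_\xi G=-a^{-1}\xi G$, so that $K_*=0$. The sum $\Psi=\Psi^++\Psi^-$ satisfies
\[
\Psi(x,\xi,\delta)=\Psi(x,-\xi,-\delta)=-\Psi(x+\delta\xi,-\xi,\delta).
\]
By the first identity the coefficient of $\delta^2$ is even in $\xi$. By the second it is odd, since the lower coefficients vanish. Hence it is zero, which proves (b).

The integral in (c) equals $\int G(y,\xi+\delta b^s(y))f(y)\dd\xi$, which is an even function of $\delta$. For a test function $u$ we have $\int p^s(y,x)u(x)\dd x=u(y)+h\mathcal L^su(y)+O(h^2)$. Integration against $u$ therefore identifies the coefficient of $\delta^2$ as $(\mathcal L^s)^\dagger(\rho f)$.\done

\section{Truncated Processes\label{sec:trunc}}

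We first describe the idea of this section. Since time reversal is only approximate, the conditioned measure is not exactly stationary for the truncated process. Within a distance of order $\delta$ from the wall, the defect per step is much larger than the usual Euler-Maruyama error $h^2$. However, its leading part averages to zero across this layer. This allows us to treat the defect as a small perturbation of the Dirichlet form.

The patches $X_1,\dots,X_N$ are disjoint, bounded, connected open sets with Lipschitz boundary. We normalize $\Pi(\mathrm dx)=\rho(x)\dd x$ to be a probability measure on their union $X$. For a periodic system one can take the patches to fill a fundamental cell. Two patches are adjacent if $\Gamma_{jk}=\partial X_j\cap\partial X_k$ has positive surface measure $\mathcal S$. We assume that the patches are connected by adjacency, and fix a spanning tree with root $X_1$ and depth at most $\Lambda$, where $\Lambda\ge1$.

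The truncated process $z_i=(x_i,s_i)$ on $X_j\times\{\pm1\}$ is the one of \cite{KB}. Draw $y_i$ from $(x_i,s_i)$ according to Eq.~\eqref{eq:euler} and set
\begin{align}
z_{i+1}=\begin{cases}(y_i,s_i)&\text{if }y_i\in X_j,\\ (x_i,-s_i)&\text{otherwise.}\end{cases}
\end{align}

Positive constants $c,C$ may change from line to line. They depend only on $d$, $B$ and the \emph{shapes}, by which we mean the patches and the pairs of patches joined in the tree, up to translation. They do not depend on how often a shape occurs. The same conventions apply to $\eps(h)$, which denotes a function with $h\le\eps(h)\to0$ as $h\to0$. We always take $h\le c$.

We now fix a patch $D=X_j$ with outer normal $\nu$. The layer at the wall is described by
\begin{align}
\ell(x)=\int\bar\gamma(\xi)\one_{D^c}(x+\delta\xi)\dd\xi,\qquad \omega=1+\ell/\delta,\qquad\mu(\mathrm dx)=\omega(x)\dd x .
\end{align}
We write $\|\cdot\|_\mu$ for the norm of $L^2(D,\mu)$ and $\|\cdot\|_p$ for the norm of $L^p(D)$. For $f\in L^2(D)$ let
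\[
\mathcal D(f)=\delta^{-d-2}\iint_{x,y\in D,\ |x-y|<\delta}[f(x)-f(y)]^2\dd x\dd y .
\]
The following two lemmas are proved in the appendix.

\begin{lemma}\label{lem:smooth}
(a) There is a linear map $f\mapsto f^\sharp$ from $L^2(D)$ to $H^1(D)$ such that
\[
\|f-f^\sharp\|_2^2\le Ch\mathcal D(f),\qquad\|f-f^\sharp\|_\mu^2\le C\delta\mathcal D(f),\qquad\|\nabla f^\sharp\|_2^2\le C\mathcal D(f).
\]
(b) We have $\mu(D)\le C$. For $u\in H^1(D)$ we have $\|u\|_\mu^2\le C\|u\|_2\|u\|_{H^1}$ and $\|u\|_{L^{2+1/d}(\mu)}\le C\|u\|_{H^1}$.
\end{lemma}

\begin{lemma}\label{lem:wall}
Let $Y$ be $D^c$ or an adjacent patch, and let $\Gamma=\partial D\cap\partial Y$. For a kernel $K(x,\xi)$ with $|K|+|\nabla K|\le C\bar\gamma$ put
\[
[K]_h^Y(x)=\frac1\delta\int K(x,\xi)\one_Y(x+\delta\xi)\dd\xi,\qquad [K]_0(x)=\int K(x,\xi)\,(\xi\cdot\nu(x))_+\dd\xi .
\]
Then for $u,u'\in H^1(D)$
\[
\Big|\int_D[K]_h^Yuu'\dd x-\int_\Gamma[K]_0uu'\dd\mathcal S\Big|\le\eps(h)\|u\|_{H^1}\|u'\|_{H^1},
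\]
where $\eps$ may depend on the shape of the pair $(D,Y)$.
\end{lemma}

Since $2(\xi\cdot\nu)_+=|\xi\cdot\nu|+\xi\cdot\nu$, Lemma~\ref{lem:flux}(a) and Gaussian integration give
\begin{align}
[K_*]_0=0,\qquad[\gamma]_0=\sqrt{\nu\cdot a\nu/(2\pi)},\qquad[\xi\gamma]_0=\tfrac12a\nu.\label{eq:brackets}
\end{align}
The rejection probability $\kappa^s(x)=\int_{D^c}p^s(x,y)\dd y$ satisfies
\begin{align}
\kappa^s/\delta=[\gamma]_h^{D^c}+O(\ell),\qquad\kappa^s\le C\ell,\qquad\int_D\kappa^s\dd x\ge c\delta,\qquad\kappa^s\le1-c.\label{eq:kappa}
\end{align}
The third relation follows from the first, Lemma~\ref{lem:wall} and $\int_D\ell\le C\delta$. The fourth follows from the interior cone condition.

A function $f$ on $D\times\{\pm1\}$ has two sheets $f_\pm$, and we write $f_s=f_{\rm e}+sf_{\rm o}$. The measure $\mu$ and the map $\sharp$ act on each sheet. Let $\widehat\Pi$ be the product of $\Pi(\cdot|D)$ and the uniform distribution of $s$, and let $\av{\cdot}$ be its expectation. The density of $\widehat\Pi$ lies between $c$ and $C$, however small $\Pi(D)$ is. We denote the transition operator of $z_i$ by $Q$ and its adjoint in $L^2(\widehat\Pi)$ by $Q^*$, and define
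\[
A=\frac{1-Q}h,\qquad E_h(f)=\frac1{2h}\mathbb E_{\widehat\Pi}\big[f(z_1)-f(z_0)\big]^2,\qquad\|f\|_h^2=\av{f^2}+E_h(f).
\]
Keeping only short accepted steps and forward rejections, we find
\begin{align}
\mathcal D(f_+)+\mathcal D(f_-)+\frac1h\int_D\kappa^+f_{\rm o}^2\dd x\le CE_h(f).\label{eq:lower}
\end{align}
By Lemma~\ref{lem:smooth} and the Poincar\'e inequality in $H^1(D)$ there are numbers $m_\pm$ with $\|f_s-m_s\|_\mu^2\le CE_h(f)$. Integrating $(m_+-m_-)^2$ against $\kappa^+/\delta$ and using Eqs.~(\ref{eq:kappa},\ref{eq:lower}) gives $(m_+-m_-)^2\le CE_h(f)$. Hence
\begin{align}
\|f-\av f\|_\mu^2\le CE_h(f),\qquad\|f\|_\mu\le C\|f\|_h.\label{eq:poincare}
\end{align}

We turn to the defect $\Delta=Q^*1-1$. If $f_\pm$ are defined on all of $\mathbb R^d$, then
\begin{align}
\rho(x)\,Q^*f(x,s)&=\int_Dq^s(y,x)f_s(y)\dd y+\rho(x)\kappa^{-s}(x)f_{-s}(x)\notag\\
&=\int_{\mathbb R^d}q^s(y,x)f_s(y)\dd y+\int_{D^c}\big[q^{-s}(x,y)f_{-s}(x)-q^s(y,x)f_s(y)\big]\dd y.\label{eq:adjoint}
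\end{align}
For $f=1$, Lemma~\ref{lem:flux} gives $\Delta/h=[K_*]_h^{D^c}+O(h+\ell)$, and $h+\ell\le\delta\omega$. It follows that
\begin{align}
|\Delta|\le Ch\omega,\qquad|\av{\Delta ff'}|\le h\eps(h)\|f\|_h\|f'\|_h.\label{eq:defect}
\end{align}
To obtain the second bound, replace $f,f'$ by $f^\sharp,f'^\sharp$ using Lemma~\ref{lem:smooth}. Then apply Lemma~\ref{lem:wall} to $K_*\rho/\Pi(D)$ and use $[K_*]_0=0$. For additive noise Lemma~\ref{lem:flux}(b) gives in addition
\begin{align}
|\Delta_{\rm e}|\le Ch^2\omega,\qquad|\Delta_{\rm o}|\le C(h^2+h\ell).\label{eq:defectadd}
\end{align}
Expanding the square in $E_h$, we obtain
\begin{align}
\av{fAf}=E_h(f)-\frac1{2h}\av{\Delta f^2}\ge E_h(f)-\eps(h)\|f\|_h^2.\label{eq:coercive}
\end{align}
By Eq.~\eqref{eq:poincare} the right side is at least $c\|f\|_h^2$ if $\av f=0$.

Next we pass from integral bounds to pointwise bounds, by adapting Stampacchia's truncation method \cite{St}.

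\begin{lemma}\label{lem:max}
For each $C_0$ there is $c_0>0$ such that the following holds for $h\le c_0$. If $\mathcal R$ is $Q$ or $Q^*$, and $g$ is a bounded function with $|g-\mathcal Rg|\le C_0h\omega$ and $\|g\|_\mu\le c_0$, then $|g|\le1/2$.
\end{lemma}

\emph{Proof.} For $1/8\le t\le1/4$ let $\phi=(g-t)_+$, $\alpha(t)=\mu(g>t)$ and $I(t)=\int\phi\dd\mu$. Then $\alpha\le64c_0^2$, $I\le Cc_0$, and $I'=-\alpha$ almost everywhere. The operator $\mathcal R$ is positive and $|\mathcal R1-1|\le Ch\omega$. Considering $g>t$ and $g\le t$ separately, we get
\begin{align}
\phi-\mathcal R\phi\le Ch\omega.\label{eq:sub}
\end{align}
We multiply by $\phi$ and average. Since $Q$ and $Q^*$ have the same quadratic form, Eq.~\eqref{eq:coercive} gives $\|\phi\|_h^2\le CI+C\|\phi\|_\mu^2$. On the other hand, with $\theta=1/(2d+1)$, Lemma~\ref{lem:smooth} and H\"older's inequality give
\[
\|\phi\|_\mu^2\le2\|\phi-\phi^\sharp\|_\mu^2+2\|\phi^\sharp\one_{g>t}\|_\mu^2\le C(\delta+\alpha^\theta)\|\phi\|_h^2 .
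\]
For small $c_0$ these two bounds imply $\|\phi\|_\mu^2\le C(\delta+\alpha^\theta)I$. Since $I^2\le\alpha\|\phi\|_\mu^2$, we obtain $I\le C\alpha(\delta+\alpha^\theta)$. As long as $I>0$ it follows that
\[
1\le-CI'\,\big(\delta/I+I^{-1/(1+\theta)}\big).
\]
If $I(1/4)\ge h^d$, integration over $t$ gives $1/8\le C[\delta\ln(1/h)+c_0^{\theta/(1+\theta)}]$, which is false for small $c_0$. Thus $I(1/4)<h^d$.

Now take $t=1/4$. The operator $\mathcal R$ consists of an integral kernel bounded by $C\delta^{-d}$ and a change of sheet with weight at most $1-c$. Hence Eq.~\eqref{eq:sub} gives $\sup\phi\le C\delta^{-d}h^d+(1-c)\sup\phi+C\delta$. Therefore $\sup\phi\le C\delta\le1/4$. The same argument applies to $-g$.\done

For fixed $h$, both $p^s$ and $\kappa^s$ are bounded below on the patch. Thus $Q^2(z,\cdot)$ dominates a fixed multiple of $\widehat\Pi$, and $z_i$ is uniformly ergodic. Decomposing its stationary measure according to the number of rejections since the last accepted step, and using $\kappa^s\le1-c$, we see that it has a bounded density $\psi=Q^*\psi$ with respect to $\widehat\Pi$.

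The function $g=\psi-1$ has mean zero and solves $g-Q^*g=\Delta$. Equations~(\ref{eq:defect},\ref{eq:coercive}) give $c\|g\|_h^2\le\av{\Delta g}/h\le\eps(h)\|g\|_h$. Hence $\|g\|_\mu\le\eps(h)$ and Lemma~\ref{lem:max} applies. We conclude that for all $n$
\begin{align}
\tfrac12\le\psi\le\tfrac32,\qquad Q^{*n}1\le2\psi\le3,\qquad\av{(Q^nf)^2}\le\av{Q^nf^2}\le3\av{f^2}.\label{eq:stable}
\end{align}

\section{Finite Step Size\label{sec:error}}

The weights are computed entirely from events in the layer at the wall, where the defect is largest. One might therefore expect them to be less accurate than ordinary Euler-Maruyama averages. For additive noise this is not so. By Eq.~\eqref{eq:defectadd} the large part of the defect has opposite signs on the two sheets, and near the wall the process changes sheet within a few steps. We now make this precise.

We run independent truncated processes for $n$ steps on each patch and put $T=nh$. For the run on $X_j$, let $n^s_{kj}$ be the number of $i<n$ with $s_i=s$ and $y_i\in X_k$, and let $\overline{\mathcal O}_j=n^{-1}\sum_{i<n}\mathcal O(x_i)$. Following \cite{KB}, the estimated weights are defined by
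\begin{align}
\frac{w_j}{w_k}=\frac{n^-_{jk}}{n^+_{kj}}\quad\text{whenever $X_j$ is the parent of $X_k$},\qquad\sum_jw_j=1 .
\end{align}

\begin{theorem}\label{th:error}
There are $c,C>0$ and a function $\eps(h)\to0$, depending only on $d$, $B$ and the shapes, with the following property. Let $\mathcal O$ be bounded and measurable, let $r\ge1$, and suppose that
\[
\vartheta=\Lambda\eps(h)+\sqrt{\Lambda r/T}\le c .
\]
Then for arbitrary initial states, with probability at least $1-8Ne^{-r}$, the weights are well defined and
\begin{align}
\max_j\Big|\frac{w_j}{\Pi(X_j)}-1\Big|\le C\vartheta,\qquad
\Big|\sum_jw_j\overline{\mathcal O}_j-\int_X\mathcal O\dd\Pi\Big|\le C\vartheta\sum_j\Pi(X_j)\sup_{X_j}|\mathcal O| .
\end{align}
For additive noise one can take $\eps(h)=h$.
\end{theorem}

\emph{Proof.} As in \cite{MST,LST} we use a Poisson equation. We solve it for the chain itself, so that no smoothness of the solution up to the boundary is needed.

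\emph{Poisson equation.} Fix a patch $D$ and a function $F$ on $D\times\{\pm1\}$ with $|F|\le C\omega$. Then $|\av{\psi F}|\le C$. By uniform ergodicity there is a bounded solution of
\begin{align}
Ag=F-\av{\psi F},\qquad\av g=0.\label{eq:poisson}
\end{align}
Equations~(\ref{eq:poincare},\ref{eq:coercive}) give $c\|g\|_h^2\le\av{gF}\le C\|g\|_h$. Applying Lemma~\ref{lem:max} to a small multiple of $g$, we find
\begin{align}
\|g\|_h\le C,\qquad|g|\le C.\label{eq:g}
\end{align}
Averaging Eq.~\eqref{eq:poisson} and using Eq.~\eqref{eq:defect} bounds the bias,
\begin{align}
|\av{\psi F}-\av F|=|\av{\Delta g}|/h\le C\eps(h).\label{eq:bias}
\end{align}

\emph{Additive noise.} We show that Eq.~\eqref{eq:bias} then holds with $\eps(h)=h$. By Eqs.~(\ref{eq:defectadd},\ref{eq:g}) it suffices to prove
\begin{align}
\int_D\ell\,|g_{\rm o}|\dd x\le Ch.\label{eq:odd}
\end{align}
Let $P(x,y)$ be the symmetric Gaussian kernel with covariance $ha$. We regard it as an operator on functions on $D$ and put $\kappa=1-P1$. For a large constant $r_0$ and small $h$, the Gaussian mass of $|y-x|>r_0$ is smaller than that of the shell $\operatorname{diam}D<|y-x|\le r_0$, which lies outside $D$. For $|y-x|\le r_0$ we have $p^s\ge cP$. Hence $\kappa^s\ge c\kappa$.

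Written out, Eq.~\eqref{eq:poisson} is
\[
\int_Dp^s(x,y)[g_s(x)-g_s(y)]\dd y+2s\kappa^s(x)g_{\rm o}(x)=h\big[F_s(x)-\av{\psi F}\big].
\]
We have $\int_{\mathbb R^d}(P-p^s)^2/p^s\dd y=\exp(h\,b^s\cdot a^{-1}b^s)-1\le Ch$. By the Cauchy-Schwarz inequality, replacing $p^s$ by $P$ in the integral term causes an error of $L^1$ norm at most $C\sqrt h\sqrt{hE_h(g)}\le Ch$. Half the difference of the equations for $s=\pm1$ is therefore
\[
(1-\kappa)g_{\rm o}-Pg_{\rm o}+(\kappa^++\kappa^-)g_{\rm o}=H,\qquad\|H\|_1\le Ch .
\]
As in Kato's inequality, $u=|g_{\rm o}|$ satisfies
\[
(1-\kappa)u-Pu+(\kappa^++\kappa^-)u\le|H| .
\]
The first two terms cancel upon integration, because $P$ is symmetric. Thus $\int\kappa u\le C\int(\kappa^++\kappa^-)u\le Ch$. Consequently $u-Pu\le H'$, where $H'=|H|+\kappa u$ has $L^1$ norm at most $Ch$. Iteration gives $u-P^mu\le\sum_{i<m}P^iH'$, and hence
\[
\int_Du\,(1-P^m1)\dd x\le Cmh .
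\]
Here $1-P^m1(x)$ is at least the probability that a Gaussian vector with mean $x$ and covariance $mha$ lies outside $D$. For $m=\lceil2B^2\rceil$ this is at least $c\ell(x)$, which proves Eq.~\eqref{eq:odd}.

\emph{Fluctuations.} We return to general noise. Let $S_n=\sum_{i<n}\zeta(z_i,y_i)$, where $0\le\zeta\le1$ and the conditional mean of $\zeta(z_i,y_i)$ given $z_i$ is $hF(z_i)$, with $0\le F\le C\omega$. Then
\[
M_n=S_n-nh\av{\psi F}+g(z_n)-g(z_0)
\]
is a martingale. Put $n_0=\lceil1/h\rceil$. By Eq.~\eqref{eq:g}, $\mathbb E_zS_{n_0}\le C_1$ for all $z$, with a constant $C_1$. Markov's inequality and the strong Markov property give
\[
\Pr\nolimits_z\big[S_{n_0}>i(2C_1+1)\big]\le2^{-i},\qquad i=1,2,\dots,
\]
as in Khas'minskii's lemma. So the increment $M'$ of $M$ over a block of at most $n_0$ steps is centered and has uniform exponential tails, conditionally on the past. Its conditional expectation of $e^{\lambda M'}$ is thus at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Multiplying over the blocks, we obtain for $T\ge1$
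\begin{align}
\mathbb E\exp\big[\lambda(S_n-T\av{\psi F})\big]\le\exp\big(C\lambda^2T+C|\lambda|\big),\qquad|\lambda|\le c.\label{eq:mgf}
\end{align}

We apply this to $\zeta=\frac h2(1+\mathcal O/\sup_{X_j}|\mathcal O|)$, omitting patches on which $\mathcal O$ vanishes. Chernoff's bound and Eq.~\eqref{eq:bias} show that, with probability at least $1-2e^{-r}$,
\begin{align}
\Big|\overline{\mathcal O}_j-\int\mathcal O\dd\Pi(\cdot|X_j)\Big|\le C\big[\eps(h)+\sqrt{r/T}\big]\sup_{X_j}|\mathcal O|.\label{eq:local}
\end{align}

\emph{Weights.} The sum $S_n=\delta n^s_{kj}$ corresponds to
\begin{align}
F(x,s')=\frac{\one_{s'=s}}\delta\int_{X_k}p^s(x,y)\dd y=\one_{s'=s}\big\{[\gamma]_h^{X_k}(x)+O(\ell)\big\}.\label{eq:F}
\end{align}
Its mean is $\av F=J^s_{kj}/[2\Pi(X_j)]$, where $J^s_{kj}=\delta^{-1}\int_{X_j}\int_{X_k}q^s(x,y)\dd y\dd x$. Lemma~\ref{lem:wall} gives $\av F\ge c$ for the edges of the tree. Moreover
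\[
J^+_{kj}-J^-_{jk}=\frac1\delta\int_{X_j}\int\Psi^-(x,\xi,\delta)\one_{X_k}(x+\delta\xi)\dd\xi\dd x .
\]
By Lemma~\ref{lem:flux} and $\int_D\ell\le C\delta$, this difference is $O(\delta)\Pi(X_j)$ in general and $O(h)\Pi(X_j)$ for additive noise. Define $R^s_{kj}$ by $\delta n^s_{kj}=T\av{\psi F}(1+R^s_{kj})$. Together with Eq.~\eqref{eq:bias} we obtain, if the counts are positive,
\begin{align}
\ln\frac{w_j}{w_k}-\ln\frac{\Pi(X_j)}{\Pi(X_k)}=\ln(1+R^-_{jk})-\ln(1+R^+_{kj})+O(\eps(h)).\label{eq:edge}
\end{align}

By Eq.~\eqref{eq:mgf}, each of these $2(N-1)$ variables $R$ satisfies $|R|\le C\sqrt{r/T}\le1/2$ with probability at least $1-2e^{-r}$. Now consider the sum of $R^-_{jk}-R^+_{kj}$ along the path from the root to a given patch. It involves at most $\Lambda+1$ independent runs, each of which contributes at most two terms. By independence and the Cauchy-Schwarz inequality, $T$ times this sum obeys the bound \eqref{eq:mgf} with $C$ replaced by $C\Lambda$. The choice $\lambda=\pm c\sqrt{r/(\Lambda T)}$ shows that the sum is at most $C\sqrt{\Lambda r/T}$ in modulus, with probability at least $1-2e^{-r}$.

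Including Eq.~\eqref{eq:local}, we have listed at most $4N$ events. On their intersection all counts used are positive, and replacing $\ln(1+R)$ by $R$ along a path costs at most $C\Lambda r/T\le C\vartheta$. Summing Eq.~\eqref{eq:edge} gives $w_k/w_1=e^{O(\vartheta)}\Pi(X_k)/\Pi(X_1)$ for all $k$. Normalization yields the first assertion. The second follows from the first and Eq.~\eqref{eq:local}.\done

\subsection{Introductory Example}

The order $h$ cannot be improved. Take $d=1$, $b(x)=-x$ and $\sigma=1$, so that $\rho\propto\exp(-x^2)$ and $b^-=b^+$. Let $X_1=(0,1)$ and $X_2=(1,2)$. For this linear drift the chain \eqref{eq:euler} is reversible with respect to $\rho_h\propto\exp[-(1-h/2)x^2]$. Therefore the restriction of $\rho_h$ is stationary on each patch, and the fluxes between the patches balance exactly. As $T\to\infty$,
\[
w_2\to\frac{\int_1^2\rho_h\dd x}{\int_0^2\rho_h\dd x}=\Pi(X_2)+\frac h2\operatorname{Cov}_\Pi(\one_{X_2},x^2)+O(h^2),
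\]
and the covariance is positive.

\subsection{Weak Noise Example}

Consider $\dd x_t=(-\nabla U+v)\dd t+\sigma\dd W_t$ with scalar $\sigma$, where $U$ and $v$ are smooth and $\nabla\cdot v=v\cdot\nabla U=0$. We want to sample $\rho\propto\exp(-2U/\sigma^2)$ on the unit cube. The potential may have any number of wells, and the current may cross the walls of the patches.

Let $\sigma^{-2}$ be an integer, and measure both length and time in units of $\sigma^2$. Then the noise has unit strength and $B$ can be chosen independently of $\sigma$. We use the $N=\sigma^{-2d}$ cubes of unit size in the new variables as patches. The shapes do not depend on $\sigma$, and we can take $\Lambda=d\sigma^{-2}$.

Given $\chi,\beta\in(0,1)$, choose $r=\ln(8N/\beta)$, $h=c\chi\sigma^2$ and $T\approx Cr/(\chi\sigma)^2$. By Theorem~\ref{th:error}, with probability at least $1-\beta$ all weights have relative error at most $\chi$. This includes the weights which are exponentially small in $\sigma^{-2}$. The total number of steps is
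\begin{align}
NT/h\le C\,\sigma^{-2d-4}\,\chi^{-3}\ln\big(8\sigma^{-2d}/\beta\big),
\end{align}
and no initial part of the runs has to be discarded.

\section{Continuous Time\label{sec:limit}}

We start again with a picture. Away from the wall the truncated process keeps its time direction. At the wall it changes direction at a rate which diverges as $h\to0$, so the direction at arrival is forgotten. We should therefore glue the two sheets together along the wall. The stationary current $\rho v$ which flows into the wall on one sheet then flows out of it on the other. This is why the conditioned measure can remain stationary although the current is not tangential to the wall.

Let $\widehat D=\{(x,s\operatorname{dist}(x,\partial D)):x\in\overline D,\ s=\pm1\}\subset\mathbb R^{d+1}$ be the glued patch. We regard $D\times\{\pm1\}$ as a subset of $\widehat D$. On the space $\mathcal V=\{f:f_{\rm e}\in H^1(D),\ f_{\rm o}\in H^1_0(D)\}$ we define
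\begin{align}
\mathcal E(f,\phi)=\big\langle\tfrac12\nabla f\cdot a\nabla\phi-s(v\cdot\nabla f)\phi\big\rangle .
\end{align}
For $f,\phi\in\mathcal V$ the odd part of $f\phi$ has zero trace. Since $\nabla\cdot(\rho v)=0$, it follows that
\begin{align}
\av{s\,v\cdot\nabla(f\phi)}=0,\qquad\mathcal E(f,1)=\mathcal E(1,f)=0,\qquad\mathcal E(f,f)=\tfrac12\av{\nabla f\cdot a\nabla f}\ge c\av{(f-\av f)^2}.\label{eq:form}
\end{align}
The last bound is the Poincar\'e inequality in $H^1$ and in $H^1_0$. Thus $\mathcal E$ is a closed, sectorial and accretive form. Its operator $\mathcal A$ defines a strongly continuous contraction semigroup $e^{-t\mathcal A}$ on $L^2(\widehat\Pi)$. In classical terms, $-\mathcal A$ acts as $\mathcal L^s$ on sheet $s$, with the matching conditions
\begin{align}
f_+=f_-,\qquad\nu\cdot a\nabla(f_++f_-)=0\qquad\text{on }\partial D .
\end{align}

\begin{theorem}\label{th:limit}
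Start the truncated process on $D=X_j$ with a fixed bounded density with respect to $\widehat\Pi$. Let $X_k$ be an adjacent patch, let $n^s_{kj}(t)$ be the counts after $\lfloor t/h\rfloor$ steps, and put $\Theta_h=[\gamma]_h^{X_k}$.

(a) As $h\to0$,
\[
\big(z_{\lfloor t/h\rfloor},\ \sqrt h\,n^+_{kj}(t),\ \sqrt h\,n^-_{kj}(t)\big)\ \Longrightarrow\ \big(Z_t,\ \tfrac12L_{kj}(t),\ \tfrac12L_{kj}(t)\big)
\]
in law on path space. The process $Z$ is a continuous Markov process on $\widehat D$ with semigroup $e^{-t\mathcal A}$. The local time $L_{kj}(t)$ is continuous and nondecreasing in $t$, and it is the mean square limit of $\int_0^t\Theta_{h'}(Z_{t'})\dd t'$ as $h'\to0$.

(b) The measure $\widehat\Pi$ is stationary for $Z$. For each bounded measurable function $\mathcal O$ of the position we have almost surely, as $t\to\infty$,
\begin{align}
\frac1t\int_0^t\mathcal O(Z_{t'})\dd t'\to\int\mathcal O\dd\Pi(\cdot|X_j),\qquad
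\frac{L_{kj}(t)}t\to\frac1{\Pi(X_j)}\int_{\Gamma_{jk}}\rho\sqrt{\frac{\nu\cdot a\nu}{2\pi}}\dd\mathcal S.\label{eq:ergodic}
\end{align}
In particular, with $L_{jk}$ taken from the process on $X_k$, we have $\Pi(X_j)/\Pi(X_k)=\lim_{t\to\infty}L_{jk}(t)/L_{kj}(t)$.
\end{theorem}

The theorem involves only two patches at a time. It therefore also determines all weights of a countable partition of $\mathbb R^d$ into bounded Lipschitz patches which are connected by adjacency.

\emph{Proof.} We prove convergence of the resolvents and tightness, and then identify the limit of the counts.

\emph{Resolvents.} Let $\lambda\ge1$, $F\in L^2(\widehat\Pi)$ and $f_h=(\lambda+A)^{-1}F$. The inverse exists by Eq.~\eqref{eq:stable}, and Eq.~\eqref{eq:coercive} gives
\begin{align}
\lambda\av{f_h^2}+E_h(f_h)\le2\av{Ff_h}.\label{eq:resolvent}
\end{align}
Keep $\lambda$ and $F$ fixed. By Lemma~\ref{lem:smooth}, every sequence $h\to0$ has a subsequence along which $f_h^\sharp$ converges weakly in $H^1$ on each sheet and $f_h$ converges in $L^2$, to the same limit $f$. By Eq.~\eqref{eq:lower}, $\delta^{-1}\int\kappa^+f_{h,\rm o}^2\le C\delta$. Equations~(\ref{eq:brackets},\ref{eq:kappa}) and Lemmas~\ref{lem:smooth} and \ref{lem:wall} then show that the trace of $f^\sharp_{h,\rm o}$ tends to zero in $L^2(\partial D)$. Hence $f\in\mathcal V$.

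Take $\phi$ with $\phi_{\rm e}\in C_c^\infty(\mathbb R^d)$ and $\phi_{\rm o}\in C_c^\infty(D)$. Such functions are dense in $\mathcal V$. The last integral in Eq.~\eqref{eq:adjoint} equals
\[
\phi_{\rm e}(x)\int_{D^c}\big[q^{-s}(x,y)-q^s(y,x)\big]\dd y-\int_{D^c}q^s(y,x)\big[\phi_{\rm e}(y)-\phi_{\rm e}(x)\big]\dd y-s\,\rho\kappa^{-s}\phi_{\rm o}(x),
\]
and the third term is exponentially small in $1/h$. Lemma~\ref{lem:flux} and Taylor expansion give
\[
(Q^*\phi-\phi)/h=\mathcal L^{-s}\phi_s+[K]_h^{D^c}+O(\delta\omega),\qquad K=\phi_{\rm e}K_*-\gamma\,\xi\cdot\nabla\phi_{\rm e},
\]
with constants depending on $\phi$. By Eq.~\eqref{eq:brackets}, $[K]_0=-\frac12\nu\cdot a\nabla\phi_{\rm e}$. Lemmas~\ref{lem:smooth} and \ref{lem:wall} now yield
\[
-\av{\phi Af_h}\to\av{f\mathcal L^{-s}\phi}-\frac1{2\Pi(D)}\int_{\partial D}\rho f_{\rm e}\,\nu\cdot a\nabla\phi_{\rm e}\dd\mathcal S
=-\big\langle\tfrac12\nabla f\cdot a\nabla\phi+sf\,v\cdot\nabla\phi\big\rangle=-\mathcal E(f,\phi).
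\]
Here we integrated by parts in Eq.~\eqref{eq:gen} and used Eq.~\eqref{eq:form}. Therefore $f=(\lambda+\mathcal A)^{-1}F$, and the resolvents converge strongly.

We use the discrete Trotter-Kato theorem (\cite{Ka}, Sec.~IX.3). It states that if the powers of operators $Q$ are bounded uniformly in $h$, and the resolvents of $(1-Q)/h$ converge strongly to those of an operator $\mathcal A$ with a bounded strongly continuous semigroup $e^{-t\mathcal A}$, then $Q^n\to e^{-t\mathcal A}$ strongly whenever $nh\to t$. The uniform bound is Eq.~\eqref{eq:stable}. Hence the finite dimensional distributions of $z_{\lfloor t/h\rfloor}$ converge to those determined by $e^{-t\mathcal A}$.

\emph{Tightness.} Let $\|F\|_{-\lambda}$ be the supremum of $\av{Ff}$ over all $f$ with $\lambda\av{f^2}+E_h(f)\le1$. Consider $n$ steps with $\tau=nh\le1$. Put $\lambda=1/\tau$ and $f=(\lambda+A)^{-1}F$. With sums over $m\le i<m+n$ we have
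\[
h\sum F(z_i)=\lambda h\sum f(z_i)+f(z_m)-f(z_{m+n})+\sum\big[f(z_{i+1})-Qf(z_i)\big].
\]
The last sum is a martingale, and by Eq.~\eqref{eq:stable} the densities of all $z_i$ are uniformly bounded. From now on constants may depend on the initial density. With Eq.~\eqref{eq:resolvent} we obtain
\begin{align}
\mathbb E\Big[h\sum F(z_i)\Big]^2\le C\big[\av{f^2}+\tau E_h(f)\big]\le C\tau\|F\|_{-\lambda}^2.\label{eq:moment}
\end{align}
If $\lambda\av{f^2}+E_h(f)\le1$, then Lemma~\ref{lem:smooth} and $h\le\tau$ give $\|f^\sharp\|_2\le C\sqrt\tau$ and $\|f\|_\mu^2\le C\sqrt\tau$. Thus the right side of Eq.~\eqref{eq:moment} is at most $C\tau^{3/2}$ if $|F|\le C\omega$.

Now let $S_n=\sum_{i<n}(\delta+|y_i-x_i|)\one_{y_i\notin D}$. Its terms have conditional mean at most $Ch\omega$ and conditional second moment at most $Ch\ell$. Separating the conditional means from the martingale part, we get
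\[
\mathbb E(S_{m+n}-S_m)^2\le C\tau^{3/2}+C\tau\delta\le C\tau^{3/2}.
\]
By Kolmogorov's criterion the linear interpolations of $S$ are tight in the space of continuous paths. The increments of $S$ dominate those of $\delta n^\pm_{kj}$ and those of the sum of the rejected displacements. The sum of all proposed displacements is tight as well, since its increments have fourth moment at most $C\tau^2$. Hence the counts and the position are tight, with continuous limits.

The direction changes only at steps with $\operatorname{dist}(x_i,\partial D)\le|y_i-x_i|$, and $\max_{i\le t/h}|y_i-x_i|\to0$ in probability. On any time interval, the oscillation of $s_i\operatorname{dist}(x_i,\partial D)$ is at most twice the oscillation of $x_i$ plus twice this maximum. This gives tightness in $\widehat D$, and so $z_{\lfloor t/h\rfloor}$ converges to a continuous Markov process $Z$ with semigroup $e^{-t\mathcal A}$.

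\emph{Local time.} Let $F$ be the function \eqref{eq:F}. The difference $\delta n^s_{kj}(t)-h\sum_{i<\lfloor t/h\rfloor}F(z_i)$ is a martingale with variance at most $Ct\delta$. We have $F-\frac12\Theta_h=\frac12ss'\Theta_h+O(\ell)$ and $\Theta_h\le\kappa^+/\delta+C\ell$. By Eq.~\eqref{eq:lower} and the Cauchy-Schwarz inequality,
\[
\big|\av{(F-\tfrac12\Theta_h)f}\big|\le\frac C\delta\int_D\kappa^+|f_{\rm o}|\dd x+C\delta\|f\|_\mu\le C\sqrt\delta\,\|f\|_h .
\]
Fix a second step size $h'$. In $\av{(\Theta_h-\Theta_{h'})f}$ we may replace $f$ by $f^\sharp$, at a cost $o(1)\|f\|_h$ as $h\to0$. Lemma~\ref{lem:wall} then compares both terms with the same surface integral. Altogether, for $\lambda\ge1$,
\[
\limsup_{h\to0}\|F-\tfrac12\Theta_{h'}\|_{-\lambda}\le\eps(h') .
\]
We apply Eq.~\eqref{eq:moment} to $F-\frac12\Theta_{h'}$ on time intervals of length at most one. Let $(Z,L^+,L^-)$ be a subsequential limit of the triple in (a). Since $\Theta_{h'}$ is continuous, Fatou's lemma gives
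\[
\mathbb E\Big[L^s(t)-\frac12\int_0^t\Theta_{h'}(Z_{t'})\dd t'\Big]^2\le C(1+t)^2\eps(h')^2 .
\]
Letting $h'\to0$ shows that $L_{kj}$ exists and that $L^+=L^-=L_{kj}/2$ is a function of $Z$. The limit is therefore unique, which proves (a).

\emph{Ergodicity.} By Eq.~\eqref{eq:form}, the semigroup preserves $\widehat\Pi$ and contracts functions of mean zero exponentially in $L^2$. Hence the stationary process $Z$ is mixing. Birkhoff's theorem gives the first limit in Eq.~\eqref{eq:ergodic}. It also applies to the increments $L_{kj}(i+1)-L_{kj}(i)$, which are time shifts of one functional of $Z$. Their mean is $\lim_{h'\to0}\av{\Theta_{h'}}$. Lemma~\ref{lem:wall}, Eq.~\eqref{eq:brackets} and the monotonicity of $L_{kj}$ give the second limit.

For any other initial density the law of the path is absolutely continuous with respect to the stationary one, so both limits persist. Finally, the surface integral in Eq.~\eqref{eq:ergodic} is positive and symmetric in $j$ and $k$. This gives the ratio of the weights.\done

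\section{Conclusion}

We have extended the patchwork theorem of \cite{KB} from exactly reversed Markov chains to elliptic SDEs, both in continuous time and in their Euler-Maruyama discretization. In continuous time the truncated process is a diffusion on the glued patch, and local times take the place of the transition counts.

At finite step size the relative error is controlled by the local regularity of the coefficients and by the geometry of the partition. For additive noise the bias has the optimal order $h$ on arbitrary Lipschitz patches. In the weak noise example the cost is polynomial in $1/\sigma$.

Some questions remain. For multiplicative noise we have shown that the bias vanishes, but we have not determined its order. Our constants depend on the dimension in a way that we do not control. Degenerate noise and unbounded patches are not covered.

\appendix
\section{Sobolev Estimates on a Patch}

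The splitting of a function into an $H^1$ part and a small remainder is also used for the Metropolis algorithm in \cite{DLM}. Lemma~\ref{lem:wall} is a weighted version of the relation between short time heat flow and perimeter \cite{MPPP}. We give direct proofs of the statements we need. They use the standard trace, extension and embedding theorems for bounded Lipschitz domains.

\emph{Proof of Lemma~\ref{lem:smooth}.} Let $k(x,y)=(1-|x-y|/\delta)_+$ and
\[
f^\sharp(x)=\int_Dk(x,y)f(y)\dd y\Big/\int_Dk(x,y)\dd y .
\]
The denominator is at least $c\delta^d$ by the interior cone condition. The gradient $\nabla f^\sharp(x)$ equals $\int_D\nabla_xk(x,y)[f(y)-f^\sharp(x)]\dd y$ divided by the same denominator. Hence
\[
|f^\sharp(x)-f(x)|+\delta|\nabla f^\sharp(x)|\le C\delta^{-d}\int_{y\in D,\ |y-x|<\delta}|f(y)-f(x)|\dd y .
\]
Squaring and integrating gives the first and third bounds in (a). The second follows from $\omega\le C/\delta$.

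For $u\in W^{1,1}(D)$, extend $|u|$ by zero. By the trace theorem the extension has total variation at most $C\|u\|_{W^{1,1}}$. Comparing it with its translate gives
\[
\int_D|u(x)|\one_{D^c}(x+\delta\xi)\dd x\le C\delta|\xi|\,\|u\|_{W^{1,1}} .
\]
Integration against $\bar\gamma$ yields $\int|u|\dd\mu\le C\|u\|_{W^{1,1}}$. Part (b) follows by applying this to $1$, $u^2$ and $|u|^{2+1/d}$. In the last case we use the embedding $H^1(D)\subset L^{2+2/d}(D)$.\done

\emph{Proof of Lemma~\ref{lem:wall}.} Fix $\xi$, and let $\chi$ be the indicator of $D$, $Y$ or $D\cup Y$. The signed measures $\delta^{-1}[\chi(x+\delta\xi)-\chi(x)]\dd x$ converge weakly to $\xi\cdot\nabla\chi$, and their total variations do not exceed that of the limit. Therefore their absolute values, and their positive and negative parts, converge as well. Since $\nabla\one_D=-\nu\mathcal S$, this proves for $Y=D^c$ that
\begin{align}
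\delta^{-1}\one_D(x)\one_Y(x+\delta\xi)\dd x\ \to\ (\xi\cdot\nu)_+\one_\Gamma\dd\mathcal S.\label{eq:weak}
\end{align}

Let now $Y$ be a patch. Add the absolute values for $D$ and $Y$, and subtract the one for $D\cup Y$. The normals of $D$ and $Y$ are opposite almost everywhere on $\Gamma$, so we obtain
\[
\delta^{-1}\big[\one_D(x)\one_Y(x+\delta\xi)+\one_Y(x)\one_D(x+\delta\xi)\big]\dd x\ \to\ |\xi\cdot\nu|\one_\Gamma\dd\mathcal S .
\]
Limit points of the two summands are supported on $\Gamma$. Since $Y\subset D^c$, they are bounded by $(\xi\cdot\nu)_+\mathcal S$ and $(\xi\cdot\nu)_-\mathcal S$, respectively. This forces Eq.~\eqref{eq:weak}.

The measures in Eq.~\eqref{eq:weak} have mass at most $C|\xi|$, and weak convergence is uniform on bounded equicontinuous families. Dominated convergence in $\xi$ therefore shows that the difference in the lemma tends to zero, uniformly in $K$ and in $u,u'$ from a bounded subset of $C^1(\overline D)$.

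Finally, let $u,u'$ lie in the unit ball of $H^1(D)$. Extend them to $\mathbb R^d$ and mollify at scale $\tau$. For fixed $\tau$ the results $u_\tau,u'_\tau$ lie in a bounded subset of $C^1(\overline D)$. Moreover $\|u-u_\tau\|_2\le C\tau$ and $\|u_\tau\|_{H^1}\le C$. Lemma~\ref{lem:smooth}(b) and the trace theorem applied to $(u-u_\tau)^2$ give
\[
\|u-u_\tau\|_\mu^2+\|u-u_\tau\|_{L^2(\partial D)}^2\le C\tau ,
\]
and likewise for $u'$. Since $|[K]_h^Y|\le C\omega$, mollification changes both integrals by at most $C\sqrt\tau$. We let first $h\to0$ and then $\tau\to0$.\done

\end{document}
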